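# Product Formulas for Two Accretive Operators in Smooth Banach Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the averaged resolvent, the resolvent product and the Lie–Trotter product of two set-valued m-accretive operators as the step tends to zero. In a reflexive, strictly convex space with the Kadec–Klee property, and hence in a uniformly convex space, we show that Gâteaux differentiability of the norm suffices for the product formulas, with no uniformity. The closure of the sum is assumed to satisfy the range condition, and for the Lie–Trotter product the two domains are assumed to have the same convex closure. Without the Kadec–Klee property each of the three products can diverge, even for densely defined operators with m-accretive sum on a strictly convex, Fréchet smooth renorming of $\ell^2$. Without smoothness the two resolvent formulas can fail in a three-dimensional uniformly convex space.

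## 1. Introduction and Preliminaries

Throughout, $E$ is a real Banach space with normalized duality mapping $J$. The space is *smooth* when its norm is Gâteaux differentiable away from $0$. In that case $J$ is single valued and norm-to-weak* continuous, and $j(x)=J(x)/\|x\|$ is the derivative of the norm at $x\ne0$. The space has the *Kadec–Klee property* if $x_n\rightharpoonup x$ and $\|x_n\|\to\|x\|$ together imply $x_n\to x$. Uniformly convex spaces are reflexive and strictly convex, and they have this property.

A set-valued operator $A$ is *accretive* if $\|x-y\|\le\|x-y+r(a-b)\|$ whenever $a\in Ax$, $b\in Ay$ and $r>0$. In a smooth space this means $\langle a-b,J(x-y)\rangle\ge0$, so sums of accretive operators are accretive there. We write $J_r^A=(I+rA)^{-1}$. An accretive operator is *m-accretive* if $R(I+rA)=E$ for one, and then for every, $r>0$. It satisfies the *range condition* if $R(I+rA)\supset\overline{D(A)}$ for every $r>0$. It then generates a nonexpansive semigroup $e^{-tA}$ on $\overline{D(A)}$.

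Chen and Fan [1] approximate a common zero of two m-accretive operators by the viscosity scheme

$$
\begin{aligned}
y_n&=\alpha_nf(x_n)+(1-\alpha_n)S_{r_n}x_n,\qquad S_r=(1-\lambda)J_r^A+\lambda J_r^B,\\
x_{n+1}&=\beta_nf(y_n)+(1-\beta_n)y_n,
\end{aligned}\tag{1}
$$

where $f$ is a contraction and $0<\lambda<1$. Their space is strictly convex with a uniformly Gâteaux differentiable norm, and $r_n$ has a positive limit.

When $r\to0$, the operator $(I-S_r)/r$ formally tends to $(1-\lambda)A+\lambda B$. One therefore expects the separate resolvents to recover the sum, whether or not a common zero exists. After the weights are absorbed into the operators, $S_r$ becomes the first of three standard splittings:

$$F_r=(1-\lambda)J^A_{r/(1-\lambda)}+\lambda J^B_{r/\lambda},\tag{2}$$

$$F_r=J_r^BJ_r^A,\tag{3}$$

$$F_r=e^{-rB}e^{-rA}.\tag{4}$$

The expectation is expressed by the *product formula*

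$$\lim_{n\to\infty}(F_{t/n})^nx=e^{-t\overline{(A+B)}}x,\qquad x\in\overline{D(A)\cap D(B)}.\tag{5}$$

For linear generators, (5) goes back to Trotter [2]. The nonlinear Hilbert space theory is in Brezis [3]; see Lapidus [4] for averaged formulas and Reich [5] for subdifferentials. Brezis and Pazy [6] reduced (5), in any Banach space, to the convergence of resolvents. Product formulas in Banach spaces were developed further by Reich [7], Bénilan and Ismail [8], and Kobayashi [9]. Kurtz and Pierre [10] showed that (5) can fail in a nonsmooth, nonreflexive space although $A$, $B$ and $A+B$ are m-accretive.

The positive results known to us for arbitrary set-valued pairs assume, as [1] does, at least a uniformly Gâteaux differentiable norm. The reason is that $(p-F_rp)/r$ does not approximate a prescribed element of $Ap+Bp$. One therefore differentiates the norm at the iterates, which are not known to lie in a compact set.

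In this paper we decide whether smoothness can replace this uniform assumption. It can in reflexive, strictly convex spaces with the Kadec–Klee property (Theorem 4). It cannot in general, even for a strictly convex, Fréchet differentiable norm on $\ell^2$ (Theorem 8).

We shall use three known results.

**Lemma 1** (see [11, 12]). *Let $E$ be smooth, let $A$ be accretive and satisfy the range condition, and let $a\in Ap$. For $t\ge0$, $m\ge1$ and $x\in\overline{D(A)}$,*

$$\|e^{-tA}p-p\|\le t\|a\|,\qquad \|e^{-tA}p-(J^A_{t/m})^mp\|\le\frac{2t\|a\|}{\sqrt m},\tag{6}$$

$$\|e^{-tA}x-p\|^2\le\|x-p\|^2-2\int_0^t\langle a,J(e^{-sA}x-p)\rangle\,ds.\tag{7}$$

*If $A$ is m-accretive, $g$ is continuous and $u$ is a $C^1$ solution of $u'+Au\ni g$, then $\|u(t)-e^{-tA}u(0)\|\le\int_0^t\|g(s)\|\,ds$.*

**Lemma 2** (see [6]). *Let $C$ be closed and convex, let $F_r:C\to C$ be nonexpansive for $r>0$, and put $G_r=(I-F_r)/r$. Let $G$ be accretive, satisfy the range condition, and have $D(G)\subset C$. Suppose that $J_\sigma^{G_r}y\to J_\sigma^Gy$ as $r\to0$ for all $y\in\overline{D(G)}$ and $\sigma>0$. Then $(F_{t/n})^nx\to e^{-tG}x$ for every $x\in\overline{D(G)}$, uniformly for bounded $t>0$.*

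The next lemma comes from the work of Kohlberg and Neyman [13] and Reich [14]. We include the proof of the form that we need.

**Lemma 3.** *Let $E$ be reflexive and strictly convex, with the Kadec–Klee property. Let $M$ be accretive with $0\in D(M)$, and suppose that $-w_r\in M(rw_r)$ for $0<r<r_0$. Then $w_r$ converges strongly as $r\to0$. If $r_0=\infty$, it also converges strongly as $r\to\infty$.*

*Proof.* Accretivity gives $\|w_r\|\le\|a\|$ for $a\in M0$, and

$$\|rw_r-\rho w_\rho\|\le(r-\rho)\|w_r\|\qquad(\rho<r).$$

If $f_r$ is a unit functional norming $w_r$, it follows that $f_r(w_\rho)\ge\|w_r\|$ for $\rho<r$. In particular, $\|w_r\|$ is nonincreasing in $r$.

Let $l$ be the limit of $\|w_r\|$ at the end under consideration, and let $w,w'$ be weak cluster points of $w_r$ there. Their norms are at most $l$. At the end $0$, we have $f_r(w+w')\ge2\|w_r\|$ for every $r$. At the end $\infty$, a weak* cluster point $f$ of $f_r$ satisfies $f(w_\rho)\ge l$ for every $\rho$. In both cases $\|w+w'\|\ge2l$. Hence $w=w'$ and $\|w\|=l$, and the Kadec–Klee property gives strong convergence. □

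## 2. Main Results

In Theorem 4 and its two corollaries we assume the following.

(i) $E$ is reflexive, strictly convex and smooth, and has the Kadec–Klee property.

(ii) $C\subset E$ is closed and convex, and $A_1,\dots,A_N$ are accretive operators with $D(A_i)\subset C\subset R(I+rA_i)$ for all $r>0$.

An *elementary scheme* is a family $F_r=J^{A_i}_{hr}|_C$ with a fixed $h>0$ or, if $\overline{D(A_i)}=C$, a family $F_r=e^{-hrA_i}$. It gives weight $h$ to $A_i$ and weight $0$ to the other operators. A *scheme* is obtained from elementary schemes by finitely many compositions and convex combinations. Weights are added under composition and averaged under convex combination. Each of (2)–(4) gives weight $1$ to both $A$ and $B$.

**Theorem 4.** *Assume (i) and (ii). Let $F_r$ be a scheme with weights $m_1,\dots,m_N>0$, and put $G=\sum m_iA_i$ and $G_r=(I-F_r)/r$.*

(a) *Let $c\in Gp$ and $K_0=\bigcup_{r>0}(C-p)/r$. For every $d\in K_0$ and $\varepsilon>0$ there is $z\in K_0$ such that*

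$$\lim_{r\to0}\|G_r(p+rz)-d\|\le\|c-d\|+\varepsilon .$$

(b) *For $c\in Gp$, $y\in C$ and $\sigma>0$,*

$$\limsup_{r\to0}\|J^{G_r}_\sigma y-p\|\le\|y-p-\sigma c\|.\tag{8}$$

(c) *If $\overline G$ satisfies the range condition, then $(F_{t/n})^nx\to e^{-t\overline G}x$ for every $x\in\overline{D(G)}$, uniformly for bounded $t>0$.*

The correction $p+rz$ is modelled on the perturbed test functions of Evans [15]. Finding $z$ is a problem about the displacement range of a composition or an average of nonexpansive maps, which Bauschke and Moursi [16] solved in Hilbert space. We use Lemma 3 at both ends, so that in the decisive step the norm has to be differentiated at one point only.

*Proof.* Write $c=\sum m_ia_i$ with $a_i\in A_ip$. The sets $(C-p)/r$ increase as $r\downarrow0$, and $K=\overline{K_0}$ is a closed convex cone. We say that a scheme has *tangent map* $T$ if the strong limit

$$Tz=\lim_{r\to0}\frac{F_r(p+rz)-p}{r}\tag{9}$$

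exists for all $z\in K_0$. The maps under the limit are nonexpansive. Hence $T$ extends to a nonexpansive self-map of $K$, and (9) remains true if $z$ on the right is replaced by $z_r\in(C-p)/r$ with $z_r\to z\in K$. Consequently, tangent maps respect compositions and convex combinations.

We say that a nonexpansive map $T:K\to K$ has *velocity* $a$ if it has the following property. Whenever $\varepsilon_k\downarrow0$, $z_k\in K$, $\varepsilon_kz_k\to v\ne0$ and $\liminf\varepsilon_k\|Tz_k\|\ge\|v\|$, one has

$$\varepsilon_kTz_k\to v,\qquad \limsup_{k\to\infty}\big(\|Tz_k\|-\|z_k\|\big)\le-\langle a,j(v)\rangle.\tag{10}$$

In Steps 1–3 we write $A=A_i$ and $a=a_i$.

*Step 1. The scheme $J^A_{hr}$ has a tangent map $R_h$.*

For $z\in K_0$ and small $r$, put $w_r=(J^A_{hr}(p+rz)-p)/r$. Then

$$(z-w_r)/h\in A(p+rw_r).\tag{11}$$

Lemma 3, applied to $Mx=hA(p+x)-z$, shows that $w_r$ has a strong limit $R_hz$.

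To describe it, consider the closed convex set

$$W=\{w\in E:\ \langle b-w,J(q-p)\rangle\ge0\text{ whenever }b\in Aq\},$$

which contains $a$. Applying accretivity to (11) and a pair $b\in Aq$, and letting $r\to0$, we get $(z-R_hz)/h\in W$. On the other hand, using (11) as the pair in the definition of $W$ gives $\|w_r\|\le\|z-hw\|$ for every $w\in W$. By continuity,

$$z-R_hz\in hW,\qquad\|R_hz\|=\operatorname{dist}(z,hW)\qquad(z\in K).\tag{12}$$

*Step 2. The map $R_h$ has velocity $ha$.*

Let $\varepsilon_k,z_k,v$ be as in the definition of velocity. By (12),

$$\|R_hz_k\|\le\|z_k-ha\|\le\|z_k\|-h\langle a,j(z_k-ha)\rangle .$$

Since $j(z_k-ha)\rightharpoonup j(v)$, the second assertion of (10) follows. We also see that $y_k=\varepsilon_kR_hz_k$ satisfies $\|y_k\|\to\|v\|$.

Suppose that $y_k\rightharpoonup y$ along a subsequence. By (12), $\varepsilon_kz_k-y_k=h\varepsilon_kw_k$ with $w_k\in W$. For fixed $\rho>0$ and large $k$, the points $(1-\rho h\varepsilon_k)a+\rho h\varepsilon_kw_k$ belong to $W$. Their weak limit $a+\rho(v-y)$ therefore belongs to $W$. Using this point in (12), with $\rho=1/(2h\varepsilon_k)$, gives

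$$\|y_k\|\le\big\|\varepsilon_kz_k-h\varepsilon_ka-\tfrac12(v-y)\big\|.$$

Thus $\|v\|\le\|(v+y)/2\|$. As $\|y\|\le\|v\|$, strict convexity forces $y=v$. The Kadec–Klee property now gives $y_k\to v$.

*Step 3. If $\overline{D(A)}=C$, then $e^{-hrA}$ has a tangent map $T_h$ with velocity $ha$.*

Let $z\in K_0$. We first show that $\theta_\eta=\|z-R_\eta z\|\to0$ as $\eta\to0$. By (12), $\limsup\|R_\eta z\|\le\|z\|$ and

$$\langle z-R_\eta z,J(q-p)\rangle\le\eta\langle b,J(q-p)\rangle\qquad(b\in Aq).$$

A weak cluster point $y$ of $R_\eta z$ therefore satisfies $\langle z-y,J(q-p)\rangle\le0$ for $q\in D(A)$, and hence for $q\in C$. Taking $q=p+rz$ gives $\|z\|^2\le\langle y,J(z)\rangle$. Strict convexity yields $y=z$, and the Kadec–Klee property yields $\theta_\eta\to0$.

Next apply (6) at the point $J^A_{\eta r}(p+rz)$, with the value of $A$ supplied by (11). By nonexpansiveness and Step 1,

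$$\limsup_{r\to0}\Big\|\frac{e^{-hrA}(p+rz)-p}{r}-(R_{h/m})^mz\Big\|\le2\theta_\eta+\frac{2h\theta_\eta}{\eta\sqrt m}.$$

The right side is arbitrarily small if we choose first $\eta$ and then $m$. So the quotient is Cauchy as $r\to0$, and $T_hz$ exists.

In the same way, (6) gives $\|T_hz-z\|\le2\theta_\eta+h\theta_\eta/\eta$. Hence $T_hz\to z$ as $h\to0$, first on $K_0$ and then on $K$. Replacing $r$ by $\varepsilon r$ in (9) shows that $\varepsilon T_sz=T_{\varepsilon s}(\varepsilon z)$. Consequently, if $\varepsilon_kz_k\to v\neq0$, then $\varepsilon_kT_sz_k\to v$ uniformly for $0<s\le h$.

Finally, (7) and dominated convergence give

$$\|T_hz\|^2-\|z\|^2\le-2\int_0^h\langle a,J(T_sz)\rangle\,ds\qquad(z\in K).$$

Put $z=z_k$ and multiply by $\varepsilon_k$. The right side tends to $-2h\langle a,J(v)\rangle$, while $\varepsilon_k(\|T_hz_k\|+\|z_k\|)\to2\|v\|$. This proves (10).

*Step 4. The given scheme has a tangent map $T$ with velocity $c$.*

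Let $U,V$ have velocities $a',a''$. Recall that $\|Uz\|\le\|z\|+\|U0\|$, and likewise for $V$.

If $\liminf\varepsilon_k\|VUz_k\|\ge\|v\|$, then also $\liminf\varepsilon_k\|Uz_k\|\ge\|v\|$. Thus (10) applies to $U$ along $z_k$, and then to $V$ along $Uz_k$. Adding the two estimates shows that $VU$ has velocity $a'+a''$.

If the lower bound holds for $(1-\lambda)U+\lambda V$ with $0<\lambda<1$, then it holds for both $U$ and $V$. By convexity of the norm, this average has velocity $(1-\lambda)a'+\lambda a''$. Induction on the construction of the scheme completes the step.

*Step 5. Proof of (a)–(c).*

Let $d\in K_0$. Since $K$ is a closed convex cone, the contraction principle gives, for each $\eta>0$, a point $z_\eta\in K$ with

$$(1+\eta)z_\eta=Tz_\eta+d.$$

Apply Lemma 3 to $M=I-T-d$ with $r=1/\eta$. It shows that

$$\eta z_\eta=d-(z_\eta-Tz_\eta)$$

converges strongly to some $v$ as $\eta\to0$. If $v\ne0$, then $\eta Tz_\eta\to v$ and

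$$\|Tz_\eta\|-\|z_\eta\|\ge\eta\|z_\eta\|-\langle d,j(z_\eta)\rangle\longrightarrow\|v\|-\langle d,j(v)\rangle .$$

Comparison with (10) gives $\|v\|\le\langle d-c,j(v)\rangle$. So in every case $\|v\|\le\|c-d\|$.

Since $K_0$ is dense in $K$, some $z\in K_0$ satisfies $\|z-Tz-d\|\le\|c-d\|+\varepsilon$. As $G_r(p+rz)\to z-Tz$, this proves (a).

For (b), take $d=(y-p)/\sigma$ in (a) and put $p_r=p+rz$. Accretivity of $G_r$ gives

$$\|J_\sigma^{G_r}y-p_r\|\le\|y-p_r-\sigma G_rp_r\|.$$

Letting $r\to0$ and then $\varepsilon\to0$ proves (8).

Inequality (8) extends by continuity to pairs $c\in\overline Gp$. Under the range condition it therefore gives $J_\sigma^{G_r}y\to J_\sigma^{\overline G}y$ for $y\in\overline{D(G)}$. Lemma 2 proves (c). □

**Corollary 5.** *Let $E$ satisfy (i); for instance, let it be uniformly convex and smooth. Let $A,B$ be m-accretive, and suppose that $\overline{A+B}$ satisfies the range condition. Then (5) holds for (2) and (3). If $\overline{D(A)}=\overline{D(B)}$ and this set is convex, then (5) also holds for (4).*

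Theorem 4 also describes (1) for vanishing resolvent parameters. Here neither a common zero nor a range condition on the sum is needed.

**Corollary 6.** *Assume (i), and let $A,B$ satisfy (ii). Let $f:C\to C$ be a contraction, let $\alpha_n,\beta_n\in[0,1]$ and $r_n>0$, and suppose that*

$$r_n\to0,\quad\sum r_n=\infty,\quad\sum|r_{n+1}-r_n|<\infty,\quad\frac{\alpha_n+\beta_n}{r_n}\to l\in(0,\infty).$$

*If $p$ solves $l(f(p)-p)\in(1-\lambda)Ap+\lambda Bp$, then every sequence (1) starting in $C$ converges strongly to $p$.*

*Proof.* Write (1) as $x_{n+1}=V_nx_n$. If $f$ has constant $\kappa<1$, then for large $n$ the map $V_n$ has Lipschitz constant at most $1-\gamma r_n$, where $\gamma=(1-\kappa)l/2$.

Choose $z$ by Theorem 4(a), with $F_r=S_r$ and $c=d=l(f(p)-p)$. Put $p_n=p+r_nz$. Then

$$V_np_n=p_n+r_n(c-G_{r_n}p_n)+o(r_n).$$

Hence, for large $n$, the numbers $s_n=\|x_n-p_n\|$ satisfy

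$$s_{n+1}\le(1-\gamma r_n)s_n+2\varepsilon r_n+\|z\|\,|r_{n+1}-r_n|.$$

It follows that $\limsup\|x_n-p\|\le2\varepsilon/\gamma$, and $\varepsilon$ is arbitrary. □

*Example 7.* Let $\Omega$ be a bounded domain and $1<q<\infty$. The norm $\|u\|=\|u\|_q+\|\nabla u\|_q$ on $W_0^{1,q}(\Omega)$ is smooth and uniformly convex, so it satisfies (i). It is not uniformly Gâteaux differentiable. Indeed, there are unit vectors $u_n$ with $\|u_n\|_q\to0$, and

$$\|u_n+tv\|+\|u_n-tv\|-2\|u_n\|\ge2|t|\,\|v\|_q-2\|u_n\|_q.$$

We now show that the Kadec–Klee property cannot be removed.

**Theorem 8.** *There is a Banach space $E$, isomorphic to $\ell^2$, with a strictly convex and Fréchet differentiable norm, which has the following property. For each of the schemes (2), (3) and (4), there are operators $A,B$ such that $A$, $B$ and $A+B$ are m-accretive and densely defined, but $(F_{t/n})^n0$ does not converge strongly for any $t>0$.*

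The construction works as follows. A splitting with step of order $r_n$ makes one coordinate oscillate at that scale. The operator $A$ passes the oscillation to a new coordinate, along an almost flat piece of the unit sphere. The operator $B$ converts it into a drift of fixed speed. The use of flat pieces to prevent differentiability at time zero goes back to an example in [11].

*Proof.* Let $|\cdot|$ be the usual norm of $\ell^2$, let $e_n$ $(n\ge1)$ be its unit vectors, and put $r_n=1/n!$.

*Step 1. An auxiliary space.*

On $\mathbb R^2$ define

$$\nu(s,\tau)=\inf_{\sigma>|\tau|}\frac12\Big(\sigma+\frac{s^2}{\sigma}\Big)=
\begin{cases}|s|,&|\tau|\le|s|,\\[2pt] \dfrac{s^2+\tau^2}{2|\tau|},&|\tau|>|s|.\end{cases}$$

This is a norm, and $\nu\ge\max\{|s|,|\tau|/2\}$. It is nondecreasing in $|\tau|$ and strictly increasing in $|s|$, and its gradient is locally Lipschitz away from $0$. Give $Z=\mathbb R\times\ell^2$ the norm

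$$\|(s,w)\|^2=\nu(s,|w|)^2+\sum r_n^2w_n^2,$$

and write $\xi_0=(1,0)$ and $\xi_n=(0,e_n)$.

This norm is equivalent to the Hilbert norm, and its derivative $j$ is uniformly continuous on the unit sphere. It is strictly convex: along a segment in the sphere, the quadratic term forces $w$ to be constant, and then $|s|$ is constant too.

Let $\Sigma z=z/\|z\|$ for $z\ne0$, and let $\Sigma0$ be the closed unit ball of $Z$. For $z\ne0$ and $\|k\|=1$,

$$\langle\Sigma'(z)k,j(k)\rangle=\frac{1-\langle k,j(z)\rangle\langle\Sigma z,j(k)\rangle}{\|z\|}\ge\frac{1-|\langle\Sigma z,j(k)\rangle|}{\|z\|}\ge0.\tag{13}$$

Suppose that $\zeta=(s,w)$ and $\|\zeta-\xi_0\|\le1/8$. Then $|w|+\|\zeta\|/2\le13/16<s$. So adding $\pm\xi_n/2$ to $\Sigma\zeta$ does not change the $\nu$ term of its norm, and $\|\Sigma\zeta\pm\xi_n/2\|\le1+r_n/2$. Therefore

$$|\langle\xi_n,j(k)\rangle|\le2\big(1-|\langle\Sigma\zeta,j(k)\rangle|\big)+r_n.\tag{14}$$

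Next let $L(s,w)=(0,(w_n/r_n)_n)$, on its natural domain. The norm is nondecreasing in the modulus of every coordinate, so $L$ is m-accretive. For the same reason, if $k$ is a unit vector with $\xi_n$-coordinate $k_n$, then $\pi_n=k_n\langle\xi_n,j(k)\rangle\ge0$. If also $k\in D(L)$, then $\langle Lk,j(k)\rangle\ge\pi_n/r_n$.

When $z$ is a positive multiple of $\xi_n$, the first numerator in (13) equals $1-\pi_n$. Fix $\tau_*>0$. By uniform continuity of $j$, there is $\delta\in(0,\tau_*/4)$, independent of $n$ and $k$, such that this numerator is at least $(\frac12-\pi_n)^+$ whenever $\|z/r_n-\tau_*\xi_n\|\le\delta$. Hence, for some $c_0>0$ and all unit vectors $k\in D(L)$,

$$\langle(\Sigma'(z)+L)k,j(k)\rangle\ge\frac{c_0}{r_n}\qquad\text{if }\ \|z/r_n-\tau_*\xi_n\|\le\delta.\tag{15}$$

*Step 2. The space $E$.*

Put $\chi_n(\rho)=\sqrt{\rho^2+r_n^2}-r_n$. For $\rho\in\mathbb R$ and $x\in\ell^2$, define

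$$\Theta(\rho,x)=\Big(\rho^4+\sum\chi_n(\rho)^2x_n^2\Big)^{1/2},\qquad\Psi(\rho,x)=\rho^2+|x|^2+\Theta(\rho,x).$$

The function $\rho^2+|x|^2+2\Theta$ is convex. Indeed, since $\chi_n^2=\rho^2-2r_n\chi_n$, it is the supremum of the convex functions

$$2f_0\rho^2+\sum_{n\ge1}(|x_n|+f_n\chi_n)^2+\Big(1-\sum_{n\ge1}f_n^2\Big)\rho^2+2\sum_{n\ge1}f_n^2r_n\chi_n$$

over nonnegative sequences with $\sum_{n\ge0}f_n^2\le1$. It is also even in $\rho$. It follows that $\Psi(\|z\|,x)$ is strictly convex on $Z\times\ell^2$.

The map $(\rho,x)\mapsto(\rho^2,(\chi_n(\rho)x_n)_n)$ is Fréchet differentiable, by $|\chi_n'|\le1$ and dominated convergence. It vanishes only when $\rho=0$, and there its derivative vanishes too. So $\Theta$ is Fréchet differentiable, with $\Theta_\rho(0,x)=0$. Hence $\Psi(\|z\|,x)$ is Fréchet differentiable and, being continuous and convex, is $C^1$.

Let $E=Z\times\ell^2$ have the unit ball $\{(z,x):\Psi(\|z\|,x)\le1\}$. Its norm is equivalent to the Hilbert norm and is strictly convex. By the implicit function theorem it is Fréchet differentiable. At a unit vector $(k,y)$, with $\rho=\|k\|$, its derivative is

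$$j_E(k,y)=\theta\,\big(\Psi_\rho(\rho,y)\,j(k),\ \nabla_x\Psi(\rho,y)\big),\qquad0<\theta\le1,\tag{16}$$

where the first component is $0$ if $k=0$. The bound on $\theta$ follows from convexity and $\Psi(0,0)=0$.

At such a point $|y_n|\le1$. Since $\Theta\ge\rho^2\ge\chi_n^2$, we have $|\Psi_{x_n}|\le3|y_n|$. Since $\rho\chi_n'\ge\chi_n\ge\rho-r_n$, we have $\rho\Psi_\rho\ge\Theta\ge(\rho-r_n)|y_n|$. Together these give

$$\rho\,|\Psi_{x_n}|\le3\rho\,\Psi_\rho+3r_n.\tag{17}$$

*Step 3. The operators.*

Put $\gamma=1/289$. The parameters $\mu,\tau_*>0$ will be chosen in Step 5; the space does not depend on them. Let $\varepsilon=\frac13\min\{1,\mu\gamma c_0\}$ and

$$b(\zeta)=\tfrac1{48}\min\big\{1,(2-16\|\zeta-\xi_0\|)^+\big\},$$

$$Pz=\sum_{n\ge n_0}b(z/r_n)\,\xi_n,\qquad Qz=\varepsilon\sum_{n\ge n_0}\big(\delta-\|z/r_n-\tau_*\xi_n\|\big)^+e_n.$$

Here $n_0$ is so large that the $n$th terms of both sums are supported in $\eta_n<\|z\|<\eta_{n-1}$, where $\eta_n=\sqrt{r_nr_{n+1}}$. Define

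$$
\begin{aligned}
A(z,x)&=(z,x)+(\Sigma z-2\xi_0-Pz,\ 0),\\
B(z,x)&=(z,x)+\big(\mu\xi_0+\mu\gamma(\Sigma z+Lz),\ -Qz\big).
\end{aligned}\tag{18}
$$

Then $D(A)=E$, and $D(B)=D(L)\times\ell^2$ is dense.

*Step 4. The operators $A$, $B$ and $A+B$ are m-accretive.*

For $m\ge n_0$, define $A_m,B_m$ by replacing $\Sigma$ with $\Sigma_mz=z/\max\{\|z\|,\eta_m\}$, and $P,Q$ with their partial sums $P_m,Q_m$ over $n\le m$. Apart from the linear term $L$, these operators are Lipschitz. It therefore suffices to check accretivity by differentiating, almost everywhere, along segments in the domain. Where $P_m$ or $Q_m$ vanishes, the required inequality for the corresponding operator follows from (13) and (16).

Suppose that the $n$th term of $P_m$ is nonzero at $z$. Then $\|z\|\le9r_n/8$. Since $b$ is $\frac13$-Lipschitz, (13) and (14) give, for $\|k\|=1$,

$$\big\langle(\Sigma-P_m)'(z)k,j(k)\big\rangle\ge\Big(\frac89-\frac23\Big)\frac{1-|\langle\Sigma z,j(k)\rangle|}{r_n}-\frac13\ge-\frac13 .$$

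So $I+\Sigma_m-P_m$ is accretive on $Z$. By (16), together with $\Psi_\rho\ge0$ and $\langle y,\nabla_x\Psi\rangle\ge0$, the operator $A_m$ is accretive on $E$.

Suppose next that the $n$th term of $Q_m$ is nonzero at $z$. Differentiate $B_m-I$ in a unit direction $(k,y)$ with $k\in D(L)$, and apply $j_E(k,y)$. By (15)–(17), the result is at least

$$\frac{\theta}{r_n}\big(\mu\gamma c_0\,\rho\Psi_\rho-\varepsilon\rho|\Psi_{x_n}|\big)\ge-3\varepsilon\ge-1.$$

Thus $B_m$ is accretive.

Let $M$ be one of $A$, $B$, $A+B$, and let $M_m$ be its truncation. The operator $M_m$ is accretive, and it is a Lipschitz perturbation of a linear m-accretive operator. The contraction principle makes $I+\sigma M_m$ onto for small $\sigma$, so $M_m$ is m-accretive. It agrees with $M$ where $\|z\|\ge\eta_m$. Where $\|z\|\le\eta_m$ it has the form

$$M_m(z,x)=\big(c_1z/\eta_m+c_2Lz+c_3\xi_0,\ 0\big)+c_4(z,x),$$

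with $c_1,c_4>0$ and $c_2\ge0$ independent of $m$. The term with $L$ is absent when $M=A$. Also,

$$M(0,x)=(c_1\Sigma0+c_3\xi_0,\ c_4x).$$

Given $\omega\in\Sigma0$, the point $z_m=\eta_m(I+c_2\eta_mL/c_1)^{-1}\omega$ satisfies $\|z_m\|\le\eta_m$ and $M_m(z_m,x)\to(c_1\omega+c_3\xi_0,c_4x)$. So every point of the graph of $M$ is a limit of points of the graphs of $M_m$, and $M$ is accretive.

Finally, given $(g,y)\in E$, solve $(I+M_m)(z_m,x_m)=(g,y)$. If $\|z_m\|\ge\eta_m$ for some $m$, then $(g,y)\in R(I+M)$. Otherwise the vectors $\omega_m=z_m/\eta_m$ lie in the unit ball and

$$\big(c_1+(1+c_4)\eta_m+c_2\eta_mL\big)\omega_m=g-c_3\xi_0.$$

They converge coordinatewise, hence weakly, to $(g-c_3\xi_0)/c_1$. This vector therefore belongs to $\Sigma0$, and $(g,y)\in(I+M)(0,y/(1+c_4))$. Thus $M$ is m-accretive.

*Step 5. A cycle in the plane.*

For $\zeta=(s,\tau)\in\mathbb R^2$ write $\iota_n\zeta=s\xi_0+\tau\xi_n$. Let $\zeta$ range over a compact subset of the half-plane $\tau>0$. For large $n$, only the $n$th terms of $P$ and $Q$ can be nonzero at $r_n\iota_n\zeta$. Hence, uniformly in $\zeta$ and $x$,

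$$
\begin{aligned}
A(r_n\iota_n\zeta,x)&=(\iota_nA_*\zeta,\ x)+o(1),\\
B(r_n\iota_n\zeta,x)&=(\mu\,\iota_nB_*\zeta,\ x-q(\zeta)e_n)+o(1),
\end{aligned}\tag{19}
$$

where

$$A_*\zeta=\frac{\zeta}{\nu(\zeta)}-(2,b_*(\zeta)),\qquad B_*\zeta=(1,0)+\gamma\Big(\frac{\zeta}{\nu(\zeta)}+(0,\tau)\Big),$$

$$b_*(\zeta)=\tfrac1{48}\min\{1,(2-16\nu(s-1,\tau))^+\},\qquad q(\zeta)=\varepsilon\big(\delta-\nu(s,\tau-\tau_*)\big)^+.$$

The fields $A_*,B_*$ do not depend on $\mu$ or $\tau_*$.

We claim that, for each scheme, one can choose $\mu,\tau_*,h,q_0>0$ and $\zeta_0\in\mathbb R^2$ with the following property. Whenever $r=r(n)$ satisfies $r/r_n\to h$,

$$F_r(r_n\iota_n\zeta_0,x)=\big(r_n\iota_n\zeta_0,\ x+r(q_0e_n-2x)\big)+o(r),\tag{20}$$

uniformly for bounded $x$.

*The resolvent schemes.* Take $\mu=1$, $\tau_*=1/144$, $u=(1,2\tau_*)$ and $v=(0,\tau_*)$. We have $\nu(u)=1$, $b_*(u)=3\tau_*$, $v/\nu(v)=(0,2)$ and $\gamma(2+\tau_*)=\tau_*$. Therefore

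$$A_*u=v-u,\qquad B_*v=u-v.$$

Put $q_0=q(v)>0$. For (3), take $h=1$ and $\zeta_0=v$. By (19) and nonexpansiveness of the resolvents,

$$
\begin{aligned}
J_r^A(r_n\iota_nv,x)&=(r_n\iota_nu,\ x-rx)+o(r),\\
J_r^B(r_n\iota_nu,x)&=(r_n\iota_nv,\ x-rx+rq_0e_n)+o(r).
\end{aligned}
$$

This gives (20). For (2), take $h=\lambda(1-\lambda)$ and

$$\zeta_0=(1-\lambda)u+\lambda v=u+\lambda A_*u=v+(1-\lambda)B_*v.$$

The same computation shows that the two resolvents in (2) send $r_n\iota_n\zeta_0$ to $r_n\iota_nu$ and $r_n\iota_nv$, up to $o(r)$. Averaging gives (20).

*The Lie–Trotter scheme.* We construct a closed loop made of an arc of $\zeta'=-A_*\zeta$ and an arc of $\zeta'=-B_*\zeta$. Both fields are locally Lipschitz away from $0$.

Start the first flow at $(0,\tau_0)$ with $\tau_0>0$. Along it,

$$s'=2-s/\nu\ge1,\qquad\tau'=-\tau/\nu+b_*.$$

It stays in $\tau>0$ and reaches $s=1$ within time $1$, at a height $H_1(\tau_0)$ that depends continuously on $\tau_0$. It lies above the trajectory through $(\frac12,0)$, which arrives at a positive height because $b_*>0$ near $(1,0)$. Thus $\inf H_1>0$. For large $\tau_0$ the arc misses the support of $b_*$, so $H_1(\tau_0)<\tau_0$.

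Start the second flow at $(1,\tau_1)$ with $\tau_1>0$. While $s\ge0$ and $\tau>0$,

$$s'\le-1,\qquad-\gamma(2+\tau_1)\le\tau'<0,\qquad(s/\tau)'=\frac{\gamma s-1}{\tau}\le\frac{\gamma-1}{\tau}.$$

If $\tau$ tended to $0$ during this time, the bound on $\tau'$ would make $\int dt/\tau$ diverge. Then $s/\tau$ would become negative, which is impossible. So the arc reaches $s=0$ at a height $H_2(\tau_1)\in(0,\tau_1)$. The function $H_2$ is continuous and increasing.

It follows that $H_2(H_1(\tau_0))-\tau_0$ is positive for small $\tau_0$ and negative for large $\tau_0$. Let $\tau_*$ be a zero of this function, and put $\zeta_0=(0,\tau_*)$. Let $h$ and $h'$ be the durations of the two arcs of the resulting loop, and put $\mu=h'/h$. The time average $q_0$ of $q$ along the second arc is positive, because $q\ge0$ and $q(\zeta_0)>0$.

Map each arc into $Z$ by $r_n\iota_n$ and traverse it in time $r$. Let the $\ell^2$ component solve $x'=-x$ on the first arc and $x'=-x+q(\zeta)e_n$ on the second. By (19), the resulting curves solve the evolution equations of $A$ and $B$ with forcing terms that are uniformly $o(1)$. The last assertion of Lemma 1 gives (20).

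*Step 6. Divergence.*

Fix $t>0$, and put $N_n=\lceil t/(hr_n)\rceil$ and $r=t/N_n$. Then $r/r_n\to h$. Define

$$U_k=\Big(r_n\iota_n\zeta_0,\ \frac{q_0}{2}\big(1-(1-2r)^k\big)e_n\Big),\qquad0\le k\le N_n.$$

By (20), $\|F_rU_k-U_{k+1}\|=o(r)$ uniformly in $k$. Since $F_r$ is nonexpansive and $U_0\to0$, summing these errors gives

$$\Big\|(F_{t/N_n})^{N_n}0-\Big(0,\ \frac{q_0}{2}(1-e^{-2t})e_n\Big)\Big\|\longrightarrow0.$$

The vectors $(0,e_n)$ are uniformly separated in $E$, so the products do not converge. □

Smoothness cannot be removed from Theorem 4 either.

**Proposition 9.** (a) *In every nonsmooth Banach space there are m-accretive $A,B$ for which (8), with $C=E$, fails for both (2) and (3).*

(b) *There is a three-dimensional uniformly convex space with m-accretive $A$, $B$ and $A+B$ for which (5) fails for both (2) and (3).*

*Proof.* (a) Let $f\ne g$ be unit functionals norming the same unit vector $u$. On the line $\mathbb Ru$, put $Ap=\ker f$ and $Bp=\ker g$. The resolvents are $x\mapsto f(x)u$ and $x\mapsto g(x)u$, so both operators are m-accretive. Since $Ap+Bp=E$, inequality (8) would make $J^{G_r}_\sigma y$ converge to every point of the line.

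(b) On $\mathbb R^3$ use the norm $(y_1^2+y_2^2+s^2)^{1/2}+|s|$. It is strictly convex, and hence uniformly convex. The maps

$$P_1(y_1,y_2,s)=(y_1+s,y_2,0),\qquad P_2(y_1,y_2,s)=(y_1,y_2,0)$$

are norm-one projections onto the Euclidean plane $s=0$. On that plane let $\varphi_1(y)=-y_1-\sqrt{y_1y_2}$ for $y_1,y_2\ge0$, and $\varphi_1=+\infty$ elsewhere. Let $\varphi_2$ be the indicator function of the axis $y_2=0$. Put

$$A=\partial\varphi_1+\ker P_1,\qquad B=\partial\varphi_2+\ker P_2.$$

Their resolvents are $J_r^{\partial\varphi_i}P_i$, so both operators are m-accretive.

The domain of $A$ is the open quadrant together with $0$. Hence $D(A+B)=\{0\}$. Moreover $(A+B)0=\mathbb R^3$, because $\ker P_1$, $\ker P_2$ and $\partial\varphi_2(0)$ span the space. Thus $A+B$ is m-accretive and $e^{-t(A+B)}0=0$.

However, every subgradient of $\varphi_1$ has first coordinate at most $-1$. On the plane $s=0$, each of (2) and (3) therefore increases $y_1$ by at least $r$. So the first coordinate of $(F_{t/n})^n0$ is at least $t$. □

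*Remark 10.* These results compare with the earlier work as follows.

(1) Among reflexive, strictly convex spaces with the Kadec–Klee property, the estimate (8) holds for the schemes (2) and (3), for all m-accretive pairs, if and only if the space is smooth. Uniform Gâteaux differentiability is not needed in this class.

(2) Unlike the example of [10], Theorem 8 takes place in a superreflexive, strictly convex, Fréchet smooth space, and all three semigroups act on the whole space.

(3) Theorem 4 complements the results for uniformly Gâteaux differentiable norms and does not contain them. We have shown that neither smoothness nor the Kadec–Klee property can be deleted from (i). We make no such claim for reflexivity or strict convexity.
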